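# A Short Proof of the *k* Best Policies Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$ best policies problem asks for the deterministic stationary policies of a finite Markov decision process in order of expected total cost from an initial state. Ties go to the policy closest to one already listed. Dai and Goldsmith's algorithm for this problem rests on their theorem that, for $k>1$, the $k$-th policy is obtained from an earlier one by changing a single action. We give a short, self-contained proof from one exchange lemma: of any two distinct policies, one can copy the other's action at a state where they disagree without increasing its own cost. The proof uses neither the optimality equation nor an analysis of reachable states. Costs may have either sign, and policies need not reach a goal, provided that each policy's expected total cost from the initial state exists as a finite or infinite value.

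## 1 Introduction

Markov decision processes (MDPs) [1] are a standard model of planning under uncertainty. A model seldom captures everything that matters to its user, so it is useful to produce several good policies and let the user choose.

Dai and Goldsmith [2] formulated this task as the *$k$ best policies* problem. Their main theorem says that each policy in the ranking, after the first, differs from an earlier one on exactly one state. A search for the next policy can therefore be confined to the neighbors of those already found. Their proof sketch uses five lemmas, which trace how the effect of a change spreads through the MDP. In this paper, we replace these lemmas by one.

Several related results are known. Gabow ranked spanning trees by single edge exchanges [3], and Eppstein surveys this style of enumeration [4]. For randomized policies, Müller and Montúfar showed that the policies meeting a given reward threshold form a connected set [5, Theorem 66]. Their connecting paths pass through randomized policies, which a ranking of deterministic policies cannot use. Dai and Goldsmith also published a journal version of their paper [6]. We have not had access to it, and our comparisons refer to [2].

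Our proof rests on the following property: *of two distinct policies, one can take a single step toward the other without getting worse.* For two-action MDPs without ties, this also follows from the Szabó–Welzl condition [7], once one knows that policy improvement defines a unique sink orientation (see [8]). We prove it directly by adapting the *policy switching* argument of Chang, Givan and Chong [9], which combines policies by taking the pointwise minimum of their value functions. Our modification is to raise one value function by a constant first, so that only one action needs to change.

## 2 Background

### 2.1 Markov Decision Processes

An MDP has a finite set of states $\mathcal S$, an initial state $s_0$, and a finite nonempty set of applicable actions at each state. Taking action $a$ at state $s$ costs $C(s,a)\in\mathbb R$ and leads to $s'$ with probability $T_a(s'|s)$. Execution ends at the goal states, which we express by setting their costs and outgoing probabilities to zero. More generally, we allow $\sum_{s'}T_a(s'|s)\le 1$ at any state, the missing mass being the probability of stopping. Discounting by $\gamma$ then amounts to replacing $T$ by $\gamma T$.

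A *policy* $\pi$ assigns an applicable action to every state. Write $C_\pi$ for its cost vector and $P_\pi$ for its transition matrix. Its *value* is the expected total cost

$$V_\pi(s)=\sum_{t\ge0}(P_\pi^tC_\pi)(s).$$

So that policies can be ranked by this quantity, we assume throughout that $V_\pi(s_0)$ exists in $[-\infty,+\infty]$ for every $\pi$.

A policy is *proper* if $P_\pi^n\to0$, that is, if execution stops with probability one from every state. Its series then converges geometrically at every state. Our assumption holds, for example, when all policies are proper, and also when all costs are nonnegative.

### 2.2 Dynamic Programming

We need only the evaluation of a fixed policy. For $W\in\mathbb R^{\mathcal S}$, define the *backup*

$$B_\pi W=C_\pi+P_\pi W.$$

Its entry at $s$ depends on $\pi$ only through $\pi(s)$. Inequalities and minima of vectors are taken state by state. Since $P_\pi$ is nonnegative with row sums at most one, $B_\pi$ is monotone, and $B_\pi(W+\delta)\le B_\pi W+\delta$ for every constant $\delta\ge0$.

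If $\pi$ is proper, then $B_\pi V_\pi=V_\pi$, and

$$B_\pi W\le W\quad\Longrightarrow\quad V_\pi\le W. \tag{1}$$

Indeed, monotonicity gives $W\ge B_\pi^nW=\sum_{t<n}P_\pi^tC_\pi+P_\pi^nW$, and the right side tends to $V_\pi$.

For improper policies we use Abel's theorem: if a bounded real sequence $(c_t)$ has a sum in $[-\infty,+\infty]$, then $\sum_t\gamma^tc_t$ tends to that sum as $\gamma\uparrow1$. This holds because $\sum_t\gamma^tc_t=(1-\gamma)\sum_n\gamma^n(c_0+\dots+c_n)$ is an average of the partial sums, in which the weight on any fixed initial segment tends to zero.

## 3 *k* Best Policy Problem

We recall the ranking of [2] and then state the theorem.

**Definition 1.** *The Hamming distance $Ham(\pi,\sigma)$ is the number of states $s$ with $\pi(s)\ne\sigma(s)$.*

**Definition 2.** *The best policy $\pi_1$ minimizes $V_\pi(s_0)$. Given $\pi_1,\dots,\pi_{k-1}$, the $k$-th best policy $\pi_k$ is chosen from the remaining policies to minimize first $V_\pi(s_0)$, and then $\min_{j<k}Ham(\pi_j,\pi)$.*

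Any ties that remain are broken lexicographically in [2]. Our proof works however they are broken.

**Theorem 1 (Dai and Goldsmith).** *Let $M$ be a finite MDP in which every policy has a value in $[-\infty,+\infty]$ at $s_0$. Let $\pi_1,\dots,\pi_k$ be its $k$ best policies, where $k\ge2$. Then $Ham(\pi_m,\pi_k)=1$ for some $m<k$.*

The idea is to take a closest pair consisting of a listed policy and an unlisted one, both costing no more than $\pi_k$. If they were not neighbors, moving one toward the other would produce a closer pair. The complete proof is in the Appendix.

## 4 Comparison

We compare our argument with the original one, and with the one that can be assembled from the theory of policy iteration.

### 4.1 The Original Proof

The argument in [2] has two branches. When $\pi_k$ is optimal at $s_0$, it uses two lemmas on single changes, a three-case reachability analysis of double changes, and an induction (Lemmas 2–5 there). Otherwise, it uses the claim that a policy which is suboptimal at $s_0$ can be strictly improved at $s_0$ by one change (Lemma 6 there).

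That last claim fails as stated. Suppose that from $s_0$ one can either reach the goal at cost 3 or move to a state $u$ at cost 1. At $u$, two actions reach the goal, at costs 1 and 4. The values at $s_0$ are as follows.

| | pay 1 at $u$ | pay 4 at $u$ |
|---|---|---|
| move to $u$ | 2 | 5 |
| go directly to the goal | 3 | 3 |

The lower right policy is suboptimal, yet neither of its neighbors is strictly better. A proof must therefore allow changes that leave the value at $s_0$ unchanged. Our exchange lemma is a weak inequality, so it covers these changes and treats both branches at once.

### 4.2 Policy Iteration

When all policies are proper, Theorem 1 can also be derived from three classical facts [1]:

1. Switching to an improving action lowers the value somewhere and raises it nowhere, so repeated switching terminates.
2. A policy with no improving action is optimal at every state.
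3. The policies that are optimal at every state are exactly those that are greedy for the optimal value function, so they are connected by single changes.

Together, these facts join $\pi_k$ to $\pi_1$ through policies costing no more than $\pi_k$. One must then apply the tie-breaking rule, and treat improper policies separately.

Our proof keeps those last two steps, but replaces all three facts by one application of (1). That implication is only the weak half of the first fact. We need no strict improvement, termination argument or optimal value function.

## 5 Conclusions

We have proved the theorem of Dai and Goldsmith for every finite MDP whose policies have well-defined expected total costs from the initial state. The proof has two parts. First, a shifted minimum of two value functions shows that one of the two policies can move toward the other at no extra cost. Second, a closest pair argument turns this exchange into the theorem. The second part uses nothing about MDPs, so it applies to any other ranking criterion with the same exchange property.

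## References

1. Puterman, M.L.: Markov Decision Processes: Discrete Stochastic Dynamic Programming. Wiley, New York (1994)
2. Dai, P., Goldsmith, J.: Finding best $k$ policies. In: Algorithmic Decision Theory (2009)
3. Gabow, H.N.: Two algorithms for generating weighted spanning trees in order. SIAM J. Computing 6, 139–150 (1977)
4. Eppstein, D.: $k$-best enumeration. arXiv:1412.5075 (2014)
5. Müller, J., Montúfar, G.: The geometry of memoryless stochastic policy optimization in infinite-horizon POMDPs. arXiv:2110.07409 (2021)
6. Dai, P., Goldsmith, J.: Ranking policies in discrete Markov decision processes. Annals of Mathematics and Artificial Intelligence 59 (2010)
7. Szabó, T., Welzl, E.: Unique sink orientations of cubes. In: FOCS, pp. 547–555 (2001)
8. Hollanders, R., Gerencsér, B., Delvenne, J.-C., Jungers, R.M.: A complexity analysis of policy iteration through combinatorial matrices arising from unique sink orientations. arXiv:1407.4293 (2014)
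9. Chang, H.S., Givan, R., Chong, E.K.P.: Parallel rollout for online solution of partially observable Markov decision processes. Discrete Event Dynamic Systems 14, 309–341 (2004)
10. Blackwell, D.: Discrete dynamic programming. Annals of Mathematical Statistics 33, 719–726 (1962)

## Appendix

We first prove the exchange lemma, under the assumption of Theorem 1.

**Lemma 1.** *Let $\pi$ and $\sigma$ be distinct policies. After possibly interchanging their names, there is a state $s$ with $\pi(s)\ne\sigma(s)$ such that the policy $\rho$ that follows $\sigma$ at $s$ and $\pi$ elsewhere satisfies $V_\rho(s_0)\le V_\pi(s_0)$.*

*Proof.* Suppose first that all policies are proper. Let $D$ be the set of states where $\pi$ and $\sigma$ disagree. Choose $s\in D$ to maximize $|V_\pi(s)-V_\sigma(s)|$, and name the policies so that $\delta=V_\pi(s)-V_\sigma(s)\ge0$. Put

$$W=\min(V_\pi,\;V_\sigma+\delta).$$

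By the properties of backups in Section 2.2,

$$B_\pi W\le V_\pi\qquad\text{and}\qquad B_\sigma W\le V_\sigma+\delta. \tag{2}$$

The first term attains the minimum throughout $D$, and both terms attain it at $s$. Outside $D$, the policy $\rho$ agrees with both $\pi$ and $\sigma$. So at every state, $\rho$ uses the action of a policy whose term attains the minimum. Hence (2) gives $B_\rho W\le W$, and (1) gives $V_\rho\le W\le V_\pi$.

For a general MDP we take the usual vanishing discount limit [10]. Replacing $T$ by $\gamma T$, with $0<\gamma<1$, makes every policy proper, so the lemma holds for the discounted values. There are only finitely many choices of the naming and of $s$, so one choice works along a sequence $\gamma\uparrow1$. By Abel's theorem, its inequality at $s_0$ passes to the limit. ∎

*Proof (Theorem 1).* Call a policy *listed* if it is one of $\pi_1,\dots,\pi_{k-1}$, and *cheap* if its value at $s_0$ is at most $V_{\pi_k}(s_0)$. Every listed policy is cheap, and $\pi_k$ is cheap and unlisted. Choose a listed policy $\pi$ and a cheap unlisted policy $\sigma$ with $h=Ham(\pi,\sigma)$ as small as possible.

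Suppose that $h\ge2$. Lemma 1 gives a cheap policy $\rho$ at distance $1$ from one member of the pair and at distance $h-1$ from the other. If $\rho$ is listed, then $(\rho,\sigma)$ is a closer pair. If it is unlisted, then $(\pi,\rho)$ is a closer pair. Both contradict the choice of $h$, so $h=1$.

Thus $\sigma$ is unlisted, costs no more than $\pi_k$, and is at distance $1$ from the list. By Definition 2, $\pi_k$ has the same value as $\sigma$ and is at least as close to the list. Since $\pi_k$ is unlisted, $Ham(\pi_m,\pi_k)=1$ for some $m<k$. ∎
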